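\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\V}{\mathcal V_n}
\newcommand{\Y}{\mathbf Y}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bfseries A Short Proof of the Central Limit Theorem\\
for Spatial Ordinal Patterns, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem for
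ordinal-pattern counts on irregular point clouds stated by Micali,
Garn\'es-Galindo, Matilla-Garc\'ia and Ruiz-Mar\'in. One telescoping identity,
applied twice, bounds the error in the characteristic function by a sum of mixing
coefficients over triples of sites. Only part of the original mixing assumption is
needed. The printed statement, however, is false: its hypotheses allow a singular
covariance matrix, even for independent data. Under those hypotheses we prove
Gaussian approximation at scale $\sqrt n$. We obtain the full standardized
conclusion when the covariance grows linearly, which is the bound that the original
proof claims and relies on. No slower growth rate suffices, and the bound holds
almost surely for independent data at uniformly sampled locations.
\end{abstract}

\section{Introduction}

Observations made at nearby sites are often related, and ordinal patterns offer a
way to detect this without a model for the data. At each of $n$ sites in the plane,
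one records how the values at that site and at its $m-1$ nearest neighbours are
ranked. \citet{MGMR} base a test of spatial independence on the counts of these
rankings. Let $S_n$ be the centered vector of counts and $\Sigma_n$ its covariance
matrix. Their main result, Theorem~1, asserts that under conditions on the mixing
rate and on the neighbour graph, $\Sigma_n$ is positive definite and
\[
\Sigma_n^{-1/2}S_n\ \xrightarrow{\mathcal D}\ \mathcal N(\mathbf 0,I).
\]

Their argument is a reduction to Theorem~3.2 of \citet{KMS}, a limit theorem for
network-dependent variables obtained by Stein's method. Like the lattice proof of
\citet{Bolthausen}, it cuts the dependence off at a chosen radius. One must then
estimate the contribution of distant sites, a Taylor remainder, and the variance of
a quadratic form, the last being a sum over quadruples of sites.

We instead estimate the derivative of the characteristic function directly, by
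removing sites one at a time. There is no Stein equation to solve, no cut-off in
the probabilistic argument, and no sum over quadruples. The error is a single sum
over triples. The only results we quote in the proof are the covariance inequality
for bounded mixing variables and the classical theorems of L\'evy and P\'olya on
weak convergence.

The ingredients have a long history. The differential equation for the
characteristic function is due to \citet{Tikhomirov}. Telescoping in place of a
cut-off appears in \citet{Rio} and \citet{Dedecker}, and splitting a product at its
largest gap is standard \citep{DL}. The closest earlier argument is the
decomposition of \citet{Sunklodas}, developed for time-indexed sums by \citet{LS};
see \citet{LA} for higher-order expansions for mixing fields. In \citet{LS} both
expansions run over shells around one index. This can halve the distance at which
mixing is used, which is harmless on $\mathbb Z$ but is not provided for in the
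network assumption. We center the second expansion on a \emph{pair} of sites. Each
triple then costs the mixing coefficient at the median of its three distances, and
the network assumption controls this sum directly.

We do not prove the statement of \citet{MGMR} exactly as printed, because it is
false for every $m\ge2$. Two of its hypotheses serve to derive the bound
$\lambda_{\min}(\Sigma_n)\ge cn$, and they do not imply it. We drop both, and assume
this bound for the standardized conclusion only. We add no other hypothesis.

Section~\ref{sec:frame} fixes the notation and Section~\ref{sec:clt} states the
theorem. Section~\ref{sec:cov} shows that a correction is needed and that the linear
rate cannot be lowered, and Section~\ref{sec:concl} concludes. The whole proof of
the theorem is in Appendix~\ref{app:proof}. Appendix~\ref{app:aux} serves
Section~\ref{sec:cov} only.

\section{Mathematical Framework}\label{sec:frame}

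Fix $m\ge2$. For each $n\ge m$, let $\V\subset\mathbb R^2$ be a set of $n$ sites
carrying real random variables $(X_s)_{s\in\V}$. The block $B(s)$ lists $s$ and then
its $m-1$ nearest neighbours by increasing Euclidean distance. The ranking of
$(X_u)_{u\in B(s)}$ is the ordinal pattern $\Pi_s$, one of $m!$ permutations
$\pi_1,\dots,\pi_{m!}$. Ties in distances or values are settled by fixed rules. Put
\[
\Y_s:=\bigl(\mathbf 1\{\Pi_s=\pi_j\}\bigr)_{j=1}^{m!-1},\qquad
S_n:=\sum_{s\in\V}(\Y_s-\E\Y_s),\qquad \Sigma_n:=\Var(S_n).
\]

The graph $G_n$ joins two distinct sites if either lies in the block of the other.
Its path distance is denoted by $d$, with $d=\infty$ between components. Balls and
shells are written
\[
\V(x;h):=\{y:d(x,y)\le h\},\qquad \V^\partial(x;h):=\{y:d(x,y)=h\}.
\]
The sites are deterministic. For random sites, everything below applies
conditionally on them, which gives the almost sure form used by \citet{MGMR}.

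\section{Central limit theorem for spatial ordinal patterns}\label{sec:clt}

We use the same measures of dependence and of graph density as \citet{MGMR}, who
take them from \citet{KMS}.

\begin{definition}
The mixing coefficient of a field $(Z_s)_{s\in\V}$ at distance $h\in[0,\infty]$ is
the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over
$E\in\sigma(Z_s:s\in A)$, $F\in\sigma(Z_s:s\in A')$ and all $A,A'\subset\V$ with
$d(A,A')\ge h$. For the field $(X_s)$ it is denoted by $\alpha_n(h)$.
\end{definition}

These coefficients are nonincreasing in $h$ and at most $1/4$. With the convention
$\max\varnothing=0$, let
\begin{gather*}
\delta_n^\partial(h;k):=\frac1n\sum_{x\in\V}|\V^\partial(x;h)|^k,\qquad
\Delta_n(h,f;k):=\frac1n\sum_{x\in\V}\ \max_{y\in\V^\partial(x;h)}
|\V(x;f)\setminus\V(y;h-1)|^k,\\
c_n(h,f;k):=\inf_{\beta>1}\ \Delta_n(h,f;k\beta)^{1/\beta}\,
\delta_n^\partial\Bigl(h;\frac{\beta}{\beta-1}\Bigr)^{1-1/\beta}.
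\end{gather*}

\begin{assumption}\label{ass}
For some $p>4$ and some sequence $f_n\to\infty$,
\begin{enumerate}[label=(\alph*)]
\item $\alpha_n(f_n)^{1-1/p}=o(n^{-3/2})$;
\item $\sum_{h\ge0}c_n(h,f_n;k)\,\alpha_n(h)^{1-(k+2)/p}=o(n^{k/2})$ for $k=1,2$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass} holds; the case $k=2$ of (b) may be omitted.
\begin{enumerate}[label=(\roman*)]
\item For every $\theta\in\mathbb R^{m!-1}$,
\[
\E\exp\bigl(i\theta^\top S_n/\sqrt n\bigr)
-\exp\bigl(-\theta^\top\Sigma_n\theta/(2n)\bigr)\longrightarrow0 .
\]
In particular, $S_n/\sqrt n\xrightarrow{\mathcal D}\mathcal N(\mathbf 0,V)$ whenever
$\Sigma_n/n\to V$, even if $V$ is singular.
\item Suppose also that, for some $c>0$ and all large $n$,
\begin{equation}\label{eq:var}
\lambda_{\min}(\Sigma_n)\ge cn. \tag{Var}
\end{equation}
Then, with $\Phi$ the standard Gaussian distribution function on
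$\mathbb R^{m!-1}$,
\begin{equation}\label{eq:clt}
\sup_{\mathbf x\in\mathbb R^{m!-1}}
\bigl|\mathbb P(\Sigma_n^{-1/2}S_n\le\mathbf x)-\Phi(\mathbf x)\bigr|
\longrightarrow0 .
\end{equation}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:proof} contains the proof.

\begin{remark}
The proof is quantitative. Let $\mu(s,u,v)$ be the median of the three numbers
$d(s,u)$, $d(s,v)$, $d(u,v)$, and let
\begin{equation}\label{eq:T}
T_n:=\sum_{(s,u,v)\in\V^3}\alpha_n\bigl(\mu(s,u,v)\bigr).
\end{equation}
With no assumption on the sites or the field, we show that
\begin{equation}\label{eq:bound}
\bigl|\E e^{i\theta^\top S_n}-e^{-\theta^\top\Sigma_n\theta/2}\bigr|
\le 32\,(7m)^6\,T_n\,\|\theta\|^3 .
\end{equation}
Assumption~\ref{ass} is used only to obtain $T_n=o(n^{3/2})$.
\end{remark}

\section{Covariance Nondegeneracy}\label{sec:cov}

Let $U_n(h)$ be the number of ordered pairs of sites at distance $h$. In place of
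\eqref{eq:var}, \citet{MGMR} assume that, for constants $C_2>C_1>0$,
\begin{align}
\min_{s\in\V}\lambda_{\min}(\Var\Y_s)&\ge C_1,\label{eq:eig}\tag{Eig}\\
\sum_{h\ge1}\alpha_n(h)U_n(h)&\le C_2n.\label{eq:mix}\tag{Mix}
\end{align}
They deduce \eqref{eq:var} with $c=C_2-C_1$. Their estimates, however, lead to the
difference $C_1-C_2$, and they treat $(\Y_s)$ as having the mixing coefficients of
$(X_s)$ although blocks overlap. Changing either point alone does not save the
statement.

\begin{proposition}\label{prop:false}
For every $m\ge2$ there are point clouds with i.i.d.\ continuous observations such
that Assumption~\ref{ass} holds, \eqref{eq:eig} holds with $C_1=(m!)^{-2}$,
\eqref{eq:mix} holds for every $C_2>0$, and $\Sigma_n$ is singular whenever $m$
divides $n$. The hypotheses also hold, with $C_2=m$, if $\alpha_n$ is read as the
coefficient of $(\Y_s)$.
\end{proposition}

\begin{remark}
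One could make both changes, reading $\alpha_n$ as the coefficient of $(\Y_s)$ and
taking $C_2<C_1$. Theorem~\ref{thm} holds under that reading too, since one simply
takes $\gamma=\alpha_n$ in its proof. But \eqref{eq:eig} and \eqref{eq:mix} are then
incompatible, provided that distances and observations have no ties. Indeed, the two
closest sites $s,u$ lie in each other's blocks, so $E=\{X_s<X_u\}$ is determined by
$\Y_s$ and also by $\Y_u$. Either $\mathbf 1_E$ or $1-\mathbf 1_E$ is a nonempty sum
of coordinates of $\Y_s$. Hence $\alpha_n(1)\ge\Var(\mathbf 1_E)\ge C_1$, and
$U_n(1)\ge n$ forces $C_2\ge C_1$.
\end{remark}

Nor is it enough to assume that $\Sigma_n$ is invertible, or that it grows at some
rate slower than $n$.

\begin{proposition}\label{prop:sharp}
Let $m=2$ and $0<b_n=o(n)$. There is a field satisfying Assumption~\ref{ass},
\eqref{eq:eig} and \eqref{eq:mix}, with $C_1=1/4$ and $C_2=1/2$, such that for all
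large $n$ we have $\Sigma_n\ge b_n$ and $\Sigma_n^{-1/2}S_n$ is uniform on
$\{-1,1\}$.
\end{proposition}

On the other hand, \eqref{eq:var} is automatic for a typical point cloud under the
null hypothesis of the test.

\begin{proposition}\label{prop:random}
Let $\V$ consist of the first $n$ terms of an i.i.d.\ uniform sequence in $[0,1]^2$.
Given the sites, let the observations be i.i.d.\ and continuous. Then, for almost
every sequence of sites, Assumption~\ref{ass} and \eqref{eq:var} hold, and hence so
does \eqref{eq:clt}.
\end{proposition}

The three propositions are proved in Appendix~\ref{app:aux}.

\section{Conclusions}\label{sec:concl}

Gaussian approximation of spatial ordinal-pattern counts follows from one
telescoping identity and one count of triples. It requires neither the case $k=2$ of
Assumption~\ref{ass} nor \eqref{eq:eig} or \eqref{eq:mix}. Invertibility of the
covariance is a separate matter that depends on the geometry of the sites. For
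independent data it holds under uniform sampling but can fail for clustered designs,
so it should be checked before a Wald statistic is referred to the
$\chi^2_{m!-1}$ law.

\appendix

\section{Proof of Theorem \ref{thm}}\label{app:proof}

Write $\Cov(F,H)=\E[FH]-\E F\,\E H$. Let a field have mixing coefficients at most
$\gamma(\cdot)$, and let $F,H$ be bounded complex functions of its values on two sets
at distance at least $h$. Then
\begin{equation}\label{eq:cov}
|\Cov(F,H)|\le16\,\|F\|_\infty\|H\|_\infty\,\gamma(h).
\end{equation}
This is the classical inequality for real variables, with constant $4$
\citep[Theorem~A.5]{HH}, applied to real and imaginary parts.

\begin{lemma}\label{lem:main}
Let $(\xi_s)_{s\in\V}$ be centered variables in $[-1,1]$ whose mixing coefficients
are bounded by a nonincreasing function $\gamma$. Put $W=\sum_s\xi_s$,
$\sigma^2=\Var W$ and $T=\sum_{s,u,v}\gamma(\mu(s,u,v))$. Then
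\[
\bigl|\E e^{itW}-e^{-\sigma^2t^2/2}\bigr|\le11\,T\,|t|^3,\qquad t\in\mathbb R.
\]
\end{lemma}

\begin{proof}
Let $\varphi(t)=\E e^{itW}$, $e_A=\prod_{u\in A}e^{it\xi_u}$ and
$\eta_u=e^{it\xi_u}-1$, so that $|\eta_u|\le|t|$ and $|\eta_u-it\xi_u|\le t^2/2$. If
$A$ is linearly ordered and $A_u$ is the set of its elements after $u$, telescoping
gives
\begin{equation}\label{eq:tel}
e_A=1+\sum_{u\in A}\eta_u\,e_{A_u}.
\end{equation}

For each $s$, order $\V$ by nondecreasing distance $d$ from $s$, and let $R=R(s,u)$
be the set of sites after $u$. Since $\E\xi_s=0$, identity \eqref{eq:tel} gives
$\varphi'(t)=i\sum_s\E[\xi_se^{itW}]=i\sum_{s,u}\E[\xi_s\eta_ue_R]$. As
$\sigma^2=\sum_{s,u}\E[\xi_s\xi_u]$, it follows that
\begin{equation}\label{eq:ode}
\varphi'+\sigma^2t\varphi
=i\sum_{s,u}\Bigl\{\Cov(\xi_s\eta_u,e_R)+\E[\xi_s\eta_u]\,(\E e_R-\varphi)
+\E[\xi_s(\eta_u-it\xi_u)]\,\varphi\Bigr\}.
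\end{equation}
Fix $s,u$ and put $h=d(s,u)$. We bound the expression in braces by
$32t^2\sum_v\gamma(\mu(s,u,v))$.

\emph{Sites outside $R$.} We have $|\E e_R-\varphi|\le|t|\,|\V\setminus R|$ and
$u\notin R$. By \eqref{eq:cov}, the last two terms in braces together have modulus at
most
\[
24t^2\,|\V\setminus R|\,\gamma(h)\le24t^2\sum_{v\notin R}\gamma(\mu(s,u,v)),
\]
because $v\notin R$ implies $d(s,v)\le h$ and hence $\mu(s,u,v)\le h$.

\emph{Sites in $R$.} Reorder $R$ by nondecreasing $r(v):=\min\{d(s,v),d(u,v)\}$ and
apply \eqref{eq:tel} again:
\[
\Cov(\xi_s\eta_u,e_R)=\sum_{v\in R}\Cov(\xi_s\eta_u,H_v),\qquad
H_v:=\eta_ve_{R_v},\quad |H_v|\le|t|.
\]
The variable $H_v$ involves only sites at distance at least $r(v)$ from $\{s,u\}$, so
the $v$th term has modulus at most $16t^2\gamma(r(v))$. The same term equals
$\Cov\bigl(\xi_s,\eta_u(H_v-\E H_v)\bigr)$. Here the second argument involves only
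sites at distance at least $h$ from $s$, so the modulus is also at most
$32t^2\gamma(h)$. Two of the three distances among $s,u,v$ are $h$ and $r(v)$, whence
$\mu(s,u,v)\le\max\{h,r(v)\}$. The smaller of the two bounds is therefore at most
$32t^2\gamma(\mu(s,u,v))$.

Summing in \eqref{eq:ode} gives $|\varphi'(t)+\sigma^2t\varphi(t)|\le32\,Tt^2$. The
lemma now follows from
\[
\varphi(t)-e^{-\sigma^2t^2/2}
=\int_0^te^{-\sigma^2(t^2-\tau^2)/2}
\bigl(\varphi'(\tau)+\sigma^2\tau\varphi(\tau)\bigr)\,d\tau.\qedhere
\]
\end{proof}

To pass from the observations to the patterns we use the familiar cone argument for
nearest neighbours \citep{Stone}.

\begin{lemma}\label{lem:deg}
Every site has degree less than $7m$ in $G_n$. Hence $|\V(x;h)|\le(7m)^h$.
\end{lemma}

\begin{proof}
Divide the plane around $x$ into six half-open sectors of angle $60^\circ$. Suppose
one sector contains $m$ sites other than $x$ whose blocks contain $x$, and let $y$ be
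one of them farthest from $x$. By the law of cosines, the other $m-1$ are strictly
closer to $y$ than $x$ is. This contradicts $x\in B(y)$. So $x$ lies in at most
$6(m-1)$ blocks besides its own, and its degree is at most $7(m-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
\emph{Step 1: the bound \eqref{eq:bound}.} Let $\theta\ne\mathbf 0$. Any two values of
$\Y_s$ are within $\sqrt2$ of each other, and $\Y_s$ depends only on observations in
$\V(s;1)$. So Lemma~\ref{lem:main} applies with
\[
t=\sqrt2\,\|\theta\|,\qquad \xi_s=\theta^\top(\Y_s-\E\Y_s)/t,\qquad
\gamma(h)=\alpha_n\bigl((h-2)^+\bigr).
\]
The two shortest sides of a triple meet at one of its entries. Move each of the other
two entries two steps towards that one along a shortest path, stopping on arrival and
staying put if there is no path. A triple of median $\mu$ becomes a triple of median
at most $(\mu-2)^+$. By Lemma~\ref{lem:deg}, each triple arises in this way from at
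most $(7m)^6$ triples. Thus $T\le(7m)^6T_n$, and \eqref{eq:bound} follows since
$11\cdot2^{3/2}<32$.

\emph{Step 2: counting triples.} A triple of median $h<f_n$ can be permuted into
$(x,y,z)$ with $d(x,z)\le d(x,y)=h\le d(y,z)$. Then $y\in\V^\partial(x;h)$ and
$z\in\V(x;f_n)\setminus\V(y;h-1)$. By H\"older's inequality, the number of such
triples is at most
\[
6\sum_{x}|\V^\partial(x;h)|\max_{y\in\V^\partial(x;h)}|\V(x;f_n)\setminus\V(y;h-1)|
\le6n\,c_n(h,f_n;1).
\]
Every other triple contributes at most $\alpha_n(f_n)$ to \eqref{eq:T}. Since
$\alpha_n\le\alpha_n^{\,q}$ for $0<q\le1$, Assumption~\ref{ass}(a) and the case $k=1$
of (b) give
\[
T_n\le n^3\alpha_n(f_n)+6n\sum_{h\ge0}c_n(h,f_n;1)\,\alpha_n(h)=o(n^{3/2}).
\]

\emph{Step 3: conclusion.} Replacing $\theta$ by $\theta/\sqrt n$ in \eqref{eq:bound}
proves (i). Under \eqref{eq:var}, replace it by $\Sigma_n^{-1/2}\theta$, whose norm is
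at most $\|\theta\|/\sqrt{cn}$. The characteristic function of $\Sigma_n^{-1/2}S_n$
then tends to $e^{-\|\theta\|^2/2}$, and L\'evy's continuity theorem gives weak
convergence. By P\'olya's theorem, convergence to a continuous distribution function
is uniform. This proves (ii).
\end{proof}

\section{Auxiliary Results}\label{app:aux}

For i.i.d.\ continuous observations, $\alpha_n(h)=0$ when $h\ge1$, and
$c_n(0,f;k)\le(7m)^{kf}$ by Lemma~\ref{lem:deg}. Hence, on any point clouds,
\eqref{eq:mix} holds for every $C_2>0$ and Assumption~\ref{ass} holds if $f_n$ grows
slowly enough. Each $\Pi_s$ is uniform, so
\begin{equation}\label{eq:iid}
\Var\Y_s=\frac{I}{m!}-\frac{\mathbf 1\mathbf 1^\top}{(m!)^2},\qquad
\lambda_{\min}(\Var\Y_s)=(m!)^{-2}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:false}]
Arrange the sites in groups of $m$, adding any remainder to one group. Give the groups
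diameter less than $1$ and mutual distances greater than $1$. The hypotheses for
$(X_s)$ were just checked. Components of $G_n$ are independent and have fewer than
$2m$ sites. So the coefficients of $(\Y_s)$ vanish for $h\ge2m$, while
$c_n(h,f;k)\le(2m)^{k+1}$ and $\sum_{h\ge1}U_n(h)\le2mn$. This gives the hypotheses
for $(\Y_s)$.

If $m$ divides $n$, each block is a whole group. Almost surely, exactly one site per
group carries the smallest value of its own block. The indicator that $s$ does so is a
nonconstant function of $\Pi_s$, so it equals $\mathbf a^\top\Y_s+a_0$ with
$\mathbf a\ne\mathbf 0$ and $a_0$ not depending on $s$. These indicators sum to $n/m$.
Therefore $\mathbf a^\top\Sigma_n\mathbf a=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Choose integers $L=L_n\to\infty$ with $L=o(\sqrt n)$, $n-L$ even and
$(L-2)^2\ge4b_n$. For the finitely many $n$ where $3\le L\le\sqrt n$ fails, use
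i.i.d.\ continuous data. Otherwise, for $j=1,\dots,L$, place a site at $(j^2,0)$ with
value $jZ$, where $Z$ is standard normal. Place the other sites in remote, isolated
pairs, with i.i.d.\ standard normal values independent of $Z$. Then $G_n$ consists of
a path on $L$ vertices and disjoint edges.

We may take $\Y_s$ to indicate that $X_s$ is below the value at the nearest neighbour
of $s$. Each has variance $1/4$, which is \eqref{eq:eig}. Each pair contributes $1$ to
$\sum_s\Y_s$, and the path contributes $1+(L-2)\mathbf 1\{Z<0\}$. So $S_n$ is uniform
on $\{\pm(L-2)/2\}$ and $\Sigma_n=(L-2)^2/4\ge b_n$.

The left side of \eqref{eq:mix} is at most $(n+L^2)/4\le n/2$. No component meets two
sets at distance at least $L$, so $\alpha_n(L)=0$ and Assumption~\ref{ass}(a) holds
with $f_n=L$. Shells have at most two elements, so letting $\beta\downarrow1$ gives
$c_n(h,L;k)\le2\Delta_n(h,L;k)$. Counting the pairs and the path separately,
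\[
\sum_{h\ge0}\Delta_n(h,L;k)\le2^{k+1}+L^{k+2}/n=o(n^{k/2}),
\]
which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:random}]
Only \eqref{eq:var} remains to be shown. We use shielded local configurations, in the
manner of \citet{AB} and \citet{PY}. In $[-1,1]^2$, place $m$ points within $1/100$ of
each of $(\pm\frac12,0)$ and $(0,\pm\frac12)$, and a set $C$ of $m$ points within
$1/1000$ of the origin. Call this type~$0$. Type~$1$ has one more point $z$, at
distance $1/100$ from the origin. Choose the distances within $C\cup\{z\}$ to be
distinct, and call these points central.

Every point outside the square is closer, by more than $1/4$, to one of the four outer
centers than to the origin. So, whatever sites lie outside, central blocks contain only
central points, and no other block contains any. The blocks of the points of $C$ are
the same in both types. These facts, and the order within each central block, persist
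under small perturbations.

Fix a unit vector $\mathbf a$ and let $A=\sum_{s\in C}\mathbf a^\top\Y_s$. The central
points contribute $A$ in type~$0$ and $A+\mathbf a^\top\Y_z$ in type~$1$, independently
of all other terms of $\sum_s\mathbf a^\top\Y_s$. By \eqref{eq:iid},
\[
\Var(A)+\Var(A+\mathbf a^\top\Y_z)\ge\tfrac12\Var(\mathbf a^\top\Y_z)
\ge\tfrac12(m!)^{-2}.
\]
Cut $[0,1]^2$ into $\lfloor\sqrt n\rfloor^2$ equal square cells. Let $N_j$ count the
cells whose sites form a rescaled small perturbation of type~$j$. We have shown that
$\lambda_{\min}(\Sigma_n)\ge\frac12(m!)^{-2}\min\{N_0,N_1\}$.

A cell is counted if it has one site in each of $5m+j$ prescribed small discs and no
other site. This has a positive limiting probability, so $\E N_j\ge2c'n$ for some
$c'>0$ and all large $n$. Moving one site changes $N_j$ by at most $2$. For such a
function of $n$ independent variables, the bounded differences inequality \citep{McD}
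states that $\mathbb P(N_j\le\E N_j-x)\le e^{-x^2/(2n)}$ for $x>0$. Taking $x=c'n$, the
Borel--Cantelli lemma gives $N_0,N_1\ge c'n$ for all large $n$, almost surely.
\end{proof}

\end{document}
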